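# The Approximation Threshold of Quadratic-Quartic Minimization over a Single Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well one can approximate the minimum of $\frac12x^*Ax+\frac\beta2\sum_i|x_i|^4$ over the real or complex unit sphere in dimension $n$, for $A\succeq0$ and $\beta>0$. This is the discretized ground state problem of Bose-Einstein condensates. The answer is a function $\rho(t)$ of $t=n\|A\|/\beta$, given by a one-dimensional Gaussian variational problem. It grows from 1 to 3 in the real case and from 1 to 2 in the complex case. For each fixed $\varepsilon>0$, a randomized polynomial-time algorithm attains the ratio $\rho(t)+\varepsilon$, while the ratio $\rho(t)-\varepsilon$ is NP-hard for each fixed rational $t>0$. We also round a rank-$r$ solution of the quadratic semidefinite relaxation deterministically, with ratio $3r/(r+2)$ in the real case and $2r/(r+1)$ in the complex case. This gives the exact worst-case gap of that relaxation in infinitely many dimensions.

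**Keywords** Polynomial optimization over a sphere, Semidefinite programming, Approximation threshold, Bose-Einstein condensates

**MSC(2010)** 90C22, 90C26, 68W25, 68Q17

## 1 Introduction

The subject of this paper is the problem
$$f_{\min}:=\min_{x\in\mathbb F^n}\ f(x):=\frac12x^*Ax+\frac\beta2\sum_{i=1}^n|x_i|^4\quad\text{s. t.}\quad\|x\|=1,\tag{1.1}$$
where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $\beta>0$, and $A$ is Hermitian. It arises when the energy of a Bose-Einstein condensate (BEC) is discretized, and the complex case covers rotating condensates. As in [9], we call it the HQQS problem and assume throughout that $A\succeq0$. For indefinite $A$, our guarantees apply to $f-\lambda_{\min}(A)/2$.

Hu, Jiang, Liu and Wen [9] showed that (1.1) is NP-hard and introduced a quadratic semidefinite programming (SDP) relaxation for it. For real positive definite $A$, they give a deterministic rounding whose ratio is the rank of the SDP solution. Their Theorem 3.6 gives a randomized rounding with ratio $3\sqrt{1920}\approx131$ and success probability at least $1/1920$. The relaxation is exact when the off-diagonal entries of $A$ are nonpositive [10], and the landscape of (1.1) is analyzed in [20]. The continuous analogue of the relaxation is Seiringer's density matrix functional, which can lie strictly below the ground state energy under rotation [16]. We know of no better general ratio for (1.1) in the literature.

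Sharp constants are known for related problems. A positive semidefinite form can be maximized over the cube with ratio $2/\pi$ [13], and over the complex torus with ratio $\pi/4$ [21]. Briët, Regev and Saket [4] proved that improving either constant is NP-hard. Over the real $\ell_p$ ball with $2<p<\infty$, the optimal factor is the squared $L_p$ norm of a Gaussian, by Kindler, Naor and Schechtman [11] and Guruswami, Raghavendra, Saket and Wu [8]. General convex bodies are treated in [3]. These results concern a homogeneous objective under a norm or modulus constraint. In (1.1), two terms of different degrees compete on a sphere.

Our results come in two parts. The main part determines the approximability of (1.1) at every value of
$$t=n\|A\|/\beta .$$
We define a function $\rho(t)$ in (2.3). For every fixed $\varepsilon>0$, the ratio $\rho(t)+\varepsilon$ is attainable in randomized polynomial time (Theorem 4.5). For every fixed rational $t>0$, the ratio $\rho(t)-\varepsilon$ is NP-hard (Theorem 3.3). The function behaves as follows.

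| | $t\to0$ | $t\to\infty$ |
|---|---|---|
| real | $1+(1-2/\pi)t+O(t^2)$ | $3-24/t+O(t^{-2})$ |
| complex | $1+(1-\pi/4)t+O(t^2)$ | $2-8/t+O(t^{-2})$ |

The constants of [4, 13, 21] thus appear as the slope at $t=0$, and the limit 3 is the counterpart of the case $p=4$ of [8, 11]. What is new is the whole curve between these ends. Attaining it requires a nonlinear rounding that respects the spherical constraint, and for this we strengthen the relaxation by a bounded search.

The second part concerns the relaxation of [9] itself. We round a rank-$r$ solution deterministically with ratio $3r/(r+2)$ over $\mathbb R$ and $2r/(r+1)$ over $\mathbb C$, and we can arrange $r=O(\sqrt n)$ (Theorem 4.1). The resulting bound on the gap is exact for infinitely many $n$ (Theorem 5.1).

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,X\rangle=\operatorname{tr}(AX)$. For a random variable, $\|\phi\|_2=(\mathsf E|\phi|^2)^{1/2}$. Complex Gaussians are circularly symmetric about their mean, and $g$ is a centered Gaussian in $\mathbb F$ with $\mathsf E|g|^2=1$. We use the following constants.

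| $\mathbb F$ | $d=\dim_{\mathbb R}\mathbb F$ | $\kappa=\mathsf E\lvert g\rvert^4$ | $c=(\mathsf E\lvert g\rvert)^2$ | $\nu=\mathsf E\lvert g\rvert^6-\kappa^2$ | $\Omega$ |
|---|---|---|---|---|---|
| $\mathbb R$ | 1 | 3 | $2/\pi$ | 6 | $\{\pm1\}$ |
| $\mathbb C$ | 2 | 2 | $\pi/4$ | 2 | $\{\pm1,\pm\mathrm i\}$ |

As in [9], algorithms are described in real arithmetic, with convex programs and eigendecompositions treated as exactly solvable.

Section 2 introduces the relaxation and the function $\rho$. Section 3 proves the hardness result, and Section 4 presents the two algorithms. Worst-case examples for the relaxation are given in Section 5.

## 2 The HQQS Problem and Its Threshold

Ratios do not change when $f$ is rescaled. We put $H=nA/\beta$, so that $0\preceq H\preceq tI$, and work with
$$F(x):=\frac{2n}\beta f(x)=x^*Hx+n\sum_i|x_i|^4 .\tag{2.1}$$
Its minimum on the sphere is $F_{\min}$. The relaxation of [9] becomes
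$$F_{\rm sdp}:=\min_X\ \Phi(X):=\langle H,X\rangle+n\sum_iX_{ii}^2\quad\text{s. t.}\quad\operatorname{tr}X=1,\ X\succeq0.\tag{2.2}$$
Since $n\sum_iX_{ii}^2\ge1$, and since we may test $F$ on a vector with entries $n^{-1/2}$, we have $1\le F_{\rm sdp}\le F_{\min}\le1+t$.

A *profile* is a random variable $U\ge0$, defined jointly with $g$, such that $\mathsf EU=1$ and $\mathsf EU^2<\infty$. Let $a(U)=\mathsf E[|g|\sqrt U]\in[0,1]$ and $b(U)=\mathsf EU^2\ge1$. The threshold is
$$\rho(t):=\inf_U\ \big\{b(U)+t\,(1-a(U)^2)\big\}.\tag{2.3}$$
By Jensen's inequality, conditioning $U$ on $|g|$ does not increase $b$ or decrease $a$. Hence it suffices to consider functions of $|g|$.

**Proposition 2.1.** *The function $\rho$ is concave and nondecreasing, and $\rho(t)<\kappa$ for all $t\geq 0$. Moreover,*
$$1+(1-c)t-t^2\le\rho(t)\le1+(1-c)t,\qquad \rho(t)\ge\kappa-\frac{4\nu}{t-4\kappa}\quad(t>4\kappa),\tag{2.4}$$
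*and $\rho(t)=\kappa-4\nu/t+O(t^{-2})$ as $t\to\infty$.*

*Proof.* The function is an infimum of nondecreasing affine functions, and $U=1$ gives the upper bound in (2.4). For any profile, let $w=\|U-1\|_2$. Then $b=1+w^2$ and $|a-\sqrt c|\le\|\sqrt U-1\|_2\le w$, so $a^2\le c+2w$. The first lower bound follows from $w^2-2tw\ge-t^2$.

Next let $h=(|g|^2-\kappa)g$, so that $\mathsf E\bar gh=0$ and $\mathsf E|h|^2=\nu$. Write $\phi:=\sqrt U\,g/|g|=ag+\eta$, where $\mathsf E\bar g\eta=0$ and $s^2:=\mathsf E|\eta|^2=1-a^2$. Convexity gives $|\phi|^4\ge|g|^4+4\operatorname{Re}[|g|^2\bar g(\phi-g)]$. Hence
$$b\ge\kappa-4\kappa(1-a)+4\operatorname{Re}\mathsf E\bar h\eta\ge\kappa-4\kappa s^2-4\sqrt\nu\,s .$$
Adding $ts^2$ and minimizing over $s$ proves the second lower bound.

Finally, take $U=|g-\theta h|^2/(1+\nu\theta^2)$. Then $1-a^2\le\nu\theta^2$ and $b=\kappa-4\nu\theta+O(\theta^2)$. The choice $\theta=2/t$ gives the expansion at infinity. In particular $\rho(t)<\kappa$ for large $t$, and by monotonicity for all $t$. □

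## 3 NP-hardness of Approximating HQQS

We reduce from Smooth Label Cover, using the subspace construction of [4, 8]. An instance consists of a regular graph $(V,\mathcal E)$ and, for each edge $e=(v,w)$, two maps $\pi_{ev},\pi_{ew}:[R]\to[K]$. A labeling $\ell:V\to[R]$ satisfies $e$ if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$.

**Proposition 3.1** ([8]; see [4, Theorem 2.1]). *For all $\zeta,\gamma>0$ there are integers $R,K$ depending on $(\zeta,\gamma)$, and $D$ depending only on $\zeta$, for which it is NP-hard to distinguish between these cases:*

- *(YES) some labeling satisfies every edge;*
- *(NO) every labeling satisfies less than a $\zeta$-fraction of the edges.*

*This holds for instances with the following properties.*

(a) *For each $v$ and $i\ne j$, at most a $\gamma$-fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.*

(b) *Every fiber $\pi_{ev}^{-1}(j)$ has at most $D$ elements.*

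(c) *Any set of $\theta|V|$ vertices spans at least $\theta^2|\mathcal E|/2$ edges.*

Let $\mathcal L$ be the space of families $y=(y_v)_{v\in V}$, $y_v\in\mathbb F^R$, such that
$$\sum_{i\in\pi_{ev}^{-1}(j)}y_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}y_w(i)\qquad\text{for all }e=(v,w),\ j\in[K].\tag{3.1}$$
The next lemma is the decoding argument of [4, Section 3.3]. We include the proof in the form we need.

**Lemma 3.2.** *Let $\theta\in(0,1)$, $\zeta=\theta^{10}/1024$ and $\gamma=\zeta/D^4$. In the NO case, for every $y\in\mathcal L$, the set*
$$V_0=\{v:\|y_v\|_\infty\ge\theta,\ \|y_v\|\le1/\theta\}$$
*has fewer than $\theta|V|$ elements.*

*Proof.* Suppose not. For $v\in V_0$, let
$$L_v=\{i:|y_v(i)|\ge\theta/4\},\qquad L_v'=\{i:|y_v(i)|\ge\theta/(4D)\}.$$
Then $|L_v|\le16/\theta^4$ and $|L'_v|\le16D^2/\theta^4$. By (a), $\pi_{ev}$ fails to be injective on $L_v'$ for at most a $\theta^2/8$-fraction of the edges at $v$. By (c), at least $\theta^2|\mathcal E|/4$ edges inside $V_0$ therefore have this injectivity at both ends.

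Take such an edge $e=(v,w)$, an index $i$ with $|y_v(i)|\ge\theta$, and $j=\pi_{ev}(i)$. By (b) and injectivity, the left side of (3.1) has modulus at least $3\theta/4$. On the right side, at most one index belongs to $L_w'$, and the others contribute at most $\theta/4$. So $\pi_{ew}^{-1}(j)$ meets $L_w$.

Label each $v\in V_0$ by a uniformly random element of $L_v$. Each such edge is satisfied with probability at least $\theta^8/256$. The expected fraction of satisfied edges is then at least $\zeta$, a contradiction. □

**Theorem 3.3.** *Fix $\mathbb F$, a rational $t>0$ and $\varepsilon>0$. Among instances of (1.1) with $A\succeq0$ and $n\|A\|/\beta=t$, it is NP-hard to distinguish*
$$f_{\min}=\frac\beta{2n}\qquad\text{from}\qquad f_{\min}\ge(\rho(t)-\varepsilon)\frac\beta{2n}.$$

*Proof.* Index the coordinates by $(v,\omega)\in V\times\Omega^R$, with the uniform probability measure. For $y\in\mathcal L$, put $\hat y(v,\omega)=\sum_jy_v(j)\omega_j$. Let $P$ be the orthogonal projector onto $\{\hat y:y\in\mathcal L\}$, and set
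$$A=t(I-P),\qquad\beta=n=|V||\Omega|^R.$$
These data have rational real and imaginary parts and are computable in polynomial time. Also $\|A\|=t$, since $P$ annihilates constants. For a unit vector $x$, the function $\phi=\sqrt n\,x$ has $\|\phi\|_2=1$, and
$$F(x)=t\,(1-\|P\phi\|_2^2)+\mathsf E|\phi|^4 .$$
In the YES case, $\phi(v,\omega)=\omega_{\ell(v)}$ lies in the range of $P$ and has modulus one. Hence $F_{\min}=1$.

For the NO case, fix $\eta\in(0,1)$. There is $\delta\in(0,1)$, independent of $R$, with the following property: if $\|u\|=1$ and $\|u\|_\infty\le\delta$, then $\sum_ju_j\omega_j$ can be coupled with $g$ within $L_2$ distance $\eta$. Indeed, as $\|u\|_\infty\to0$, these sums converge in law to $g$ by Lindeberg's theorem, where in the complex case we use $\mathsf E\omega_j^2=0$. Their second moments equal that of $g$, so they also converge in the quadratic Wasserstein distance. Choose $\zeta,\gamma$ by Lemma 3.2 with $\theta=\eta\delta$.

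We may assume $\mathsf E|\phi|^4\le3$ and $P\phi\ne0$, because otherwise $F(x)\ge\rho(t)$ by Proposition 2.1. Write $P\phi/\|P\phi\|_2=\hat y$ with $y\in\mathcal L$, and let $\sigma_v=\|y_v\|$. Then $\mathsf E\sigma_v^2=1$. Split $V$ into
$$V_1=\{\sigma_v<\eta\},\qquad V_2=\{\sigma_v\ge\eta,\ \|y_v\|_\infty<\theta\},\qquad V_3=V\setminus(V_1\cup V_2).$$
By Lemma 3.2 and Markov's inequality, $V_3$ has measure at most $\theta+\theta^2\le2\eta$.

We now adjoin a Gaussian $g$ to the probability space. Given $v\in V_2$, couple it with $\hat y(v,\cdot)/\sigma_v$ as above. Given any other $v$, take it independent of $\omega$. Its conditional law does not depend on $v$, so $g$ is independent of $v$. The function $\hat y-\sigma_vg$ has $L_2$ norm at most $2\eta$ on $V_1$, at most $\eta$ on $V_2$, and at most 2 overall. Also $\|\phi 1_{V_3}\|_2\le(6\eta)^{1/4}$ by the Cauchy-Schwarz inequality. Therefore
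$$\|P\phi\|_2\le\mathsf E|\hat y||\phi|\le\mathsf E\big[\sigma_v|g||\phi|\big]+\Delta,\qquad\Delta:=3\eta+2(6\eta)^{1/4}.$$

The variable $U=\mathsf E[|\phi|^2\mid g]$ is a profile with $b(U)\le\mathsf E|\phi|^4$. Since $\mathsf E[\sigma_v^2\mid g]=1$, the conditional Cauchy-Schwarz inequality gives $\mathsf E[\sigma_v|\phi|\mid g]\le\sqrt U$. Thus $\|P\phi\|_2\le a(U)+\Delta$. Both $\|P\phi\|_2$ and $a(U)$ lie in $[0,1]$, so
$$F(x)\ge b(U)+t(1-a(U)^2)-2t\Delta\ge\rho(t)-2t\Delta .$$
It remains to choose $\eta$ with $2t\Delta\le\varepsilon$. □

Adding a small multiple of $P$ to $A$ shows that the ratio $\rho(t)-\varepsilon$ is also NP-hard for positive definite $A$. Letting $t$ grow shows that, without a restriction on $t$, every constant ratio below $\kappa$ is NP-hard.

## 4 Quadratic SDP Relaxations of HQQS

### 4.1 A Deterministic Algorithm

Put
$$\kappa_r=\frac{\kappa r}{r+\kappa-1},$$
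which is $3r/(r+2)$ over $\mathbb R$ and $2r/(r+1)$ over $\mathbb C$. Let $r_n$ be the largest $r$ such that the Hermitian $r\times r$ matrices over $\mathbb F$ have real dimension at most $n$. Thus $r_n(r_n+1)/2\le n$ over $\mathbb R$, and $r_n=\lfloor\sqrt n\rfloor$ over $\mathbb C$.

We begin with the rank reduction of Barvinok and Pataki [2, 14]. Let $X=WW^*$ solve (2.2), where $W$ has $r$ linearly independent columns. If $r>r_n$, there is a Hermitian $Z\ne0$ for which $WZW^*$ has zero diagonal. Such a $Z$ is indefinite, and we choose its sign so that $\langle H,WZW^*\rangle\le0$. Increase $s$ from zero until $I+sZ$ becomes singular. Then $W(I+sZ)W^*$ is an optimal solution of smaller rank. Repeating this step gives $r\le r_n$.

**Theorem 4.1.** *Let $A\succeq0$. From any feasible point $X$ of (2.2) of rank $r$, one can compute deterministically, in polynomial time, a unit vector $x$ with $F(x)\le\kappa_r\Phi(X)$. In particular, one can compute a unit vector with*
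$$F(x)\le\kappa_{r_n}F_{\rm sdp}\le\kappa_{r_n}F_{\min}.$$

*Proof.* Write $X=WW^*$ as above, and let $\xi=Wu$ with $u$ standard Gaussian in $\mathbb F^r$. Wick's formula gives
$$\mathsf E\|\xi\|^4=1+(\kappa-1)\operatorname{tr}X^2\ge1+\frac{\kappa-1}r=\frac\kappa{\kappa_r},\qquad\mathsf E|\xi_i|^4=\kappa X_{ii}^2 .$$
Since $X^2\preceq X$ and $H\succeq0$, it also gives
$$\mathsf E\big[\|\xi\|^2\xi^*H\xi\big]=\langle H,X\rangle+(\kappa-1)\langle H,X^2\rangle\le\kappa\langle H,X\rangle .$$
Hence the quartic polynomial
$$Q(u)=\|\xi\|^2\xi^*H\xi+n\sum_i|\xi_i|^4-\kappa_r\Phi(X)\|\xi\|^4$$
has $\mathsf EQ\le0$.

Consider the law that gives mass $4/9$ to each of $\pm1/\sqrt2$ and mass $1/18$ to each of $\pm\sqrt5$. Its first four moments are those of a real standard Gaussian. So $\mathsf EQ$ is unchanged if the $dr$ real coordinates of $\sqrt d\,u$ are drawn independently from this law.

Fix these coordinates one at a time, each time choosing a value that does not increase the conditional expectation of $Q$. These expectations can be read off from the $O(r^4)$ coefficients of $Q$. We end with $Q(u)\le0$ and $u\ne0$, so that $\xi\ne0$. Dividing by $\|\xi\|^4$ shows that $x=\xi/\|\xi\|$ has the required value. □

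### 4.2 A Randomized Algorithm

To reach $\rho(t)$, we would like to apply a nearly optimal profile to each coordinate of a Gaussian vector, in the spirit of [6]. The resulting vector has unit squared norm only on average, and normalizing it is harmless only if that norm is concentrated.

We therefore work with
$$\mathcal K=\{(m,X):\ X\succeq mm^*,\ \operatorname{tr}X=1\},\qquad\Sigma:=X-mm^*,$$
and sample a Gaussian with mean $m$ and covariance $\Sigma$. We show that a nonzero mean costs nothing, that a small $\Sigma$ gives concentration, and that a good pair with small $\Sigma$ can be found. Reducing correlations in order to meet a global constraint is an idea of Raghavendra and Tan [15]; see also [1]. They condition in an SDP hierarchy, whereas we branch on eigenvectors.

We need two classical facts.

- **Strassen's theorem [17].** If integrable real variables $S,T$ satisfy $\mathsf E\chi(S)\le\mathsf E\chi(T)$ for all convex $\chi$, then they can be coupled so that $\mathsf E[T\mid S]=S$.
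- **Gebelein's inequality [7].** If $g,g'$ are jointly Gaussian and standard, then real square-integrable functions of $g$ and of $g'$ have correlation at most $|\mathsf Eg\bar g'|$ in modulus. The complex case follows from the same Hermite expansion as the real one, after rotating $g'$ to make $\mathsf Eg\bar g'$ real.

**Lemma 4.2.** *Let $Y=\mu+\sigma g$ with $\mu\in\mathbb F$ and $\sigma>0$, and let $\tau^2=|\mu|^2+\sigma^2$. For every profile $U$ there is a nonnegative function $U'$ of $|Y|$ such that*
$$\mathsf EU'=1,\qquad\mathsf EU'^2\le b(U),\qquad\mathsf E\big[|Y|\sqrt{U'}\big]\ge\tau\,a(U).$$

*Proof.* We may assume that $\tau=1$ and that $U$ is a function of $|g|$. The case $\mu=0$ is immediate, so let $\mu\ne0$ and hence $\sigma<1$. The densities $\varphi_1$ of $|Y|^2$ and $\varphi_0$ of $|g|^2$ satisfy
$$\frac{\varphi_1(w)}{\varphi_0(w)}=C\exp\Big(-\frac d2(\sigma^{-2}-1)w\Big)\,J\Big(\frac{d|\mu|\sqrt w}{\sigma^2}\Big),$$
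where $J=\cosh$ over $\mathbb R$ and $J$ is the Bessel function $I_0$ over $\mathbb C$. Both have a product expansion $J(s)=\prod_k(1+s^2/s_k^2)$ with real $s_k$. Thus $\log(\varphi_1/\varphi_0)$ is concave in $w$, and it tends to $-\infty$. It follows that $\{\varphi_1\ge\varphi_0\}$ is a bounded interval, with endpoints $w_1<w_2$.

We now use the standard crossing argument (cf. [18]). Given a convex $\chi$, let $\ell$ be the affine function that agrees with it at $w_1$ and $w_2$. Then $(\chi-\ell)(\varphi_1-\varphi_0)\le0$ everywhere. The two densities have the same mass and mean, so $\mathsf E\chi(|Y|^2)\le\mathsf E\chi(|g|^2)$.

By Strassen's theorem, there is a coupling with $\mathsf E[|g|^2\mid|Y|]=|Y|^2$. Put $U'=\mathsf E[U\mid|Y|]$. The first two claims follow from the tower property and Jensen's inequality. The third follows from $\mathsf E[|g|\sqrt U\mid|Y|]\le|Y|\sqrt{U'}$. □

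**The rounding.** Let $(m,X)\in\mathcal K$ and $B=tI-H\succeq0$. Draw $z\sim\mathcal N(m,\Sigma)$ and put $y=Bz$. Let $u$ solve
$$\max_u\ \frac{\big(\sum_i|y_i|\sqrt{u_i}\big)^2}{z^*Bz}-n\sum_iu_i^2\quad\text{s. t.}\quad u\ge0,\ \sum_iu_i=1.\tag{4.1}$$
The fraction is read as zero if $z^*Bz=0$, in which case $y=0$. The objective is concave, since each $\sqrt{u_iu_j}$ is concave. Output the unit vector
$$x_i=\sqrt{u_i}\;y_i/|y_i|,$$
using the phase 1 when $y_i=0$. This procedure does not need to know an optimal profile.

**Lemma 4.3.** *The output satisfies*
$$\mathsf EF(x)\le\rho(t)\,\Phi(X)+4(1+t)\|\Sigma\|_F^{1/4}.$$

*Proof.* Fix a profile $U$, and write $a=a(U)$ and $b=b(U)$. We may assume $b\le3$, since $\rho(t)<3$. We have $F(x)=t-x^*Bx+n\sum_iu_i^2$ and $(x^*Bx)(z^*Bz)\ge|x^*y|^2$. Using the optimality of $u$ and the inequality $\alpha^2/\lambda\ge2a\alpha-a^2\lambda$, we get
$$F(x)\le t-2a\sum_i|y_i|\sqrt{u_i'}+a^2z^*Bz+n\sum_iu_i'^2\tag{4.2}$$
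for every $u'$ in the simplex. We construct a suitable $u'$.

*Step 1: the coordinates.* Let $S=B\Sigma B$ be the covariance of $y$, and let $\tau_i^2=\mathsf E|y_i|^2$. For a parameter $\eta>0$, put $\mathcal J=\{i:S_{ii}>\eta^2X_{ii}\}$.

For $i\in\mathcal J$, let $U_i$ be the function of $|y_i|$ given by Lemma 4.2. For $i\notin\mathcal J$, let $U_i=1$, and note that $\mathsf E|y_i|\ge|\mathsf Ey_i|\ge\tau_i-\eta\sqrt{X_{ii}}$. In both cases,
$$\mathsf EU_i=1,\qquad\mathsf EU_i^2\le b,\qquad\mathsf E\big[|y_i|\sqrt{U_i}\big]\ge a\tau_i-\eta\sqrt{X_{ii}} .$$
Since $\mathsf Ezz^*=X$, we have $\sum_i\tau_i\sqrt{X_{ii}}\ge\sum_i|\mathsf Ey_i\bar z_i|\ge\langle B,X\rangle$. Hence
$$\mathsf E\sum_i|y_i|\sqrt{X_{ii}U_i}\ge a\langle B,X\rangle-\eta .\tag{4.3}$$

*Step 2: the total mass.* Let $N=\sum_iX_{ii}U_i$, so that $\mathsf EN=1$. Each $U_i$ has variance at most 2. Gebelein's inequality and then the Cauchy-Schwarz inequality give
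$$\mathsf{Var}\,N\le2\sum_{i,j\in\mathcal J}X_{ii}X_{jj}\frac{|S_{ij}|}{\sqrt{S_{ii}S_{jj}}}\le\frac2{\eta^2}\sum_{i,j}\sqrt{X_{ii}X_{jj}}\,|S_{ij}|\le\frac{2\|S\|_F}{\eta^2}\le\frac{2t^2\|\Sigma\|_F}{\eta^2}.\tag{4.4}$$

*Step 3: normalization.* We compare (4.2) at $u'$ with the same expression at $(X_{ii}U_i)_i$.

- If $N\ge1$, take $u_i'=X_{ii}U_i/N$. The last sum in (4.2) does not increase, and the first sum decreases by at most $\|y\|(\sqrt N-1)\le\|y\|(N-1)/2$.
- If $N<1$, take $u'_i=X_{ii}U_i+(1-N)/n$. The first sum does not decrease, and the last term increases by $1-N^2\le2(1-N)$.

The total cost is at most $\|y\|(N-1)_++2(1-N)_+$. Now $\mathsf E\|y\|^2\le t^2$ and $2\mathsf E(1-N)_+=\mathsf E|N-1|$. So the expected cost is at most $(1+t)\sqrt{\mathsf{Var}\,N}$.

*Step 4: conclusion.* Write $\Phi_2=\langle H,X\rangle\ge0$ and $\Phi_4=n\sum_iX_{ii}^2\ge1$. Then $\mathsf Ez^*Bz=\langle B,X\rangle=t-\Phi_2$. From (4.2)–(4.4),
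$$\mathsf EF(x)\le t(1-a^2)+a^2\Phi_2+b\,\Phi_4+2\eta+\frac{\sqrt2\,t(1+t)\|\Sigma\|_F^{1/2}}{\eta}.$$
Because $\Phi_4\ge1$ and $a^2\le1\le b$, the first three terms sum to at most $(b+t(1-a^2))\Phi(X)$. Take $\eta=(1+t)\|\Sigma\|_F^{1/4}$, or let $\eta\to0$ if $\Sigma=0$. Taking the infimum over $U$ proves the claim. □

It remains to find a pair with nearly optimal value and small $\Sigma$. For $p\in\mathbb F^n$, define
$$Y_p(m,X)=X-mp^*-pm^*+pp^*=\Sigma+(m-p)(m-p)^* .$$
This matrix is affine in $(m,X)$ and dominates $\Sigma$. For $\delta\in(0,1]$, consider the convex quadratic SDP
$$\min_{(m,X)\in\mathcal K}\ \Phi(X)+\frac{\|Y_p(m,X)\|_F^2}{2\sqrt\delta}.\tag{4.5}$$

We build a tree of vectors $p$, with root $0$ and depth at most $\lfloor36/\delta\rfloor$. At a node $p$, solve (4.5) and compute an orthonormal eigenbasis of the optimal $Y_p$. The children of $p$ are the vectors
$$p+\frac{\sqrt\delta}6\,\omega v$$
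of norm at most 2, where $\omega\in\Omega$ and $v$ is a basis vector with eigenvalue above $\delta/2$. Since $\operatorname{tr}Y_p\le(1+\|p\|)^2\le9$, a node has at most $72/\delta$ children. The tree therefore has at most $(72/\delta)^{1+36/\delta}$ nodes, whatever the value of $n$.

**Lemma 4.4.** *At some node, the solution of (4.5) satisfies*
$$\Phi(X)\le F_{\min}+\sqrt\delta,\qquad\|\Sigma\|_F^2\le(1+t)\sqrt\delta .$$

*Proof.* Let $\bar x$ be a global minimizer of $F$. Consider a node $p$ for which $e=\bar x-p$ has $\|e\|\le1$, as is true at the root. Let $(m,X)$ be the solution at this node, and put $Y=Y_p(m,X)$.

The pair $(\bar x,\bar x\bar x^*)$ is feasible and has $Y_p=ee^*$. Moving from $(m,X)$ towards it cannot decrease the objective. By the convexity of $\Phi$, the first-order condition gives
$$\Phi(X)+\delta^{-1/2}\|Y\|_F^2\le F_{\min}+\delta^{-1/2}e^*Ye .$$
If $e^*Ye\le\delta$, both claims follow, because $F_{\min}-\Phi(X)\le t$ and $\|\Sigma\|_F\le\|Y\|_F$.

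Suppose instead that $e^*Ye>\delta$. The eigenvalues that do not exceed $\delta/2$ contribute at most $\delta/2$ to $e^*Ye$. As $\operatorname{tr}Y\le9$, some basis vector $v$ with eigenvalue above $\delta/2$ has $|v^*e|^2>\delta/18$. For some $\omega\in\Omega$, we then have $\operatorname{Re}(\omega v)^*e\ge\sqrt\delta/6$. The vector $p'=p+\frac{\sqrt\delta}6\omega v$ satisfies
$$\|\bar x-p'\|^2\le\|e\|^2-\delta/36 .$$
In particular $\|p'\|\le2$, so $p'$ is an admissible child. Starting from the root, this second case can occur at most $\lfloor36/\delta\rfloor$ times in succession. □

The two lemmas yield our main algorithmic result.

**Theorem 4.5.** *Let $\varepsilon\in(0,1]$ and $\alpha\in(0,1/2]$. There is a randomized algorithm with running time $2^{\operatorname{poly}(1/\varepsilon)}\operatorname{poly}(n)\log(1/\alpha)$ that, for every real or complex instance of (1.1) with $A\succeq0$, returns a unit vector $x$ such that*
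$$\mathsf{Prob}\Big(f(x)\le\big(\rho(t)+\varepsilon\big)f_{\min}\Big)\ge1-\alpha,\qquad t=n\|A\|/\beta .$$

*Proof.* If $t\ge12+24/\varepsilon$, then $\kappa\le\rho(t)+\varepsilon$ by (2.4), and Theorem 4.1 suffices.

Otherwise take $\delta=(\varepsilon/14)^{16}(1+t)^{-18}$, so that $1/\delta$ is bounded by a polynomial in $1/\varepsilon$. Build the tree. At every node, run the rounding $\lceil8\varepsilon^{-1}\ln(1/\alpha)\rceil$ times independently, and return the best vector found.

At the node of Lemma 4.4, Lemma 4.3 and $F_{\min}\ge1$ give
$$\mathsf EF(x)\le\rho(t)F_{\min}+3\sqrt\delta+4(1+t)^{9/8}\delta^{1/16}\le\big(\rho(t)+\varepsilon/2\big)F_{\min}.$$
By Markov's inequality, one run at this node fails with probability at most
$$\frac{\rho(t)+\varepsilon/2}{\rho(t)+\varepsilon}\le1-\frac\varepsilon8 .$$
All the runs therefore fail with probability at most $\alpha$. □

Theorems 3.3 and 4.5 match for every rational $t>0$. Randomness is used only to produce the vector. For fixed $t$ and $\varepsilon$, with $\delta$ as above, the minimum of $\rho(t)\Phi(X)+4(1+t)\|\Sigma\|_F^{1/4}$ over the nodes lies between $F_{\min}$ and $(\rho(t)+\varepsilon/2)F_{\min}$. Hence, unless P = NP, $\rho(t)$ is also the exact threshold for estimating $f_{\min}$ in deterministic polynomial time.

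## 5 Worst-Case Examples

Let $G_{\mathbb F}(n)$ be the supremum of $F_{\min}/F_{\rm sdp}$ over all instances in dimension $n$ with $A\succeq0$. Theorem 4.1 gives $G_{\mathbb F}(n)\le\kappa_{r_n}$.

Two orthonormal bases of $\mathbb F^r$ are *mutually unbiased* if $|e^*e'|^2=1/r$ for all $e$ in one and $e'$ in the other. There are $M=r+1$ pairwise mutually unbiased bases of $\mathbb C^r$ when $r$ is a prime power [19]. There are $M=r/2+1$ such bases of $\mathbb R^r$ when $r=4^k$, $k\ge1$ [5]. The fourth-moment identity used below is their known design property (cf. [12]).

**Theorem 5.1.**

(i) *If $r$ is a prime power and $r^2+r\le n\le r^2+2r$, then $G_{\mathbb C}(n)=2r/(r+1)$. As $n\to\infty$, $2-G_{\mathbb C}(n)=(2+o(1))/\sqrt n$.*

(ii) *If $r=4^k$ with $k\ge1$, and $r(r+2)/2\le n\le r(r+3)/2$, then $G_{\mathbb R}(n)=3r/(r+2)$. As $n\to\infty$, $3-G_{\mathbb R}(n)=\Theta(1/\sqrt n)$.*

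*Proof.* Let $e_{jk}$ be the $k$th vector of the $j$th basis. For each $j$, the matrices $e_{jk}e_{jk}^*-I/r$ span a space of dimension $r-1$. These $M$ spaces are mutually orthogonal, and by counting dimensions they span all traceless Hermitian matrices. For a unit vector $u$, Parseval's identity applied to $uu^*-I/r$ gives
$$\sum_j\Big(\sum_k|e_{jk}^*u|^4-\frac1r\Big)=1-\frac1r .$$
Let $n_0=Mr$, and define the isometry $Tu=M^{-1/2}(e_{jk}^*u)_{j,k}$. The identity above says that
$$\sum_i|(Tu)_i|^4=\frac1{n_0}\Big(1+\frac{r-1}M\Big)=\frac{\kappa_r}{n_0}.$$

For $n\ge n_0$, pad $T$ with zero rows, and take $H=s(I-TT^*)$. The matrix $X=TT^*/r$ is feasible for (2.2) and has $n_0$ nonzero diagonal entries, all equal. So $F_{\rm sdp}\le n/n_0$. As $s\to\infty$, compactness shows that $F_{\min}$ tends to the minimum of the quartic term over the unit vectors in the range of $T$, which is $\kappa_rn/n_0$. Hence $G_{\mathbb F}(n)\ge\kappa_r$ for all $n\ge n_0$.

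In the stated ranges of $n$ we have $r_n=r$, which proves the equalities. For general large $n$, take the largest admissible $r$ with $Mr\le n$. Over $\mathbb C$, the prime number theorem gives $r=(1-o(1))\sqrt n$. Over $\mathbb R$, we have $r=\Theta(\sqrt n)$. The asymptotic statements follow from $\kappa_r\le G_{\mathbb F}(n)\le\kappa_{r_n}$. □

## Conclusions

For $A\succeq0$, the approximation threshold of the HQQS problem is $\rho(n\|A\|/\beta)$, over both the real and the complex numbers. Without a restriction on this parameter, the best constant ratios are 3 and 2, and a deterministic rounding of the quadratic SDP attains them.

The running time in Theorem 4.5 grows very quickly as $\varepsilon\to0$, so that algorithm serves to locate the threshold and is not meant for computation. We do not know whether the plain relaxation (2.2) has gap at most $\rho(t)$. Our hard instances use general matrices, and better ratios may be possible for discretized differential operators.
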